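# ON THE RECOVERY OF A STATIONARY GAUSSIAN SEQUENCE FROM ITS SIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a stationary Gaussian sequence whose spectral measure is not purely atomic is a function of its signs if and only if this measure is singular. For mixing Gaussian sequences with singular spectrum, the sign may be replaced by any Borel function that is not almost everywhere even. The proof rests on a theorem about sub-Gaussianity: a mixing, strictly sub-Gaussian stationary sequence with singular spectrum is Gaussian, and finitely many such sequences, if jointly stationary, are conditionally jointly Gaussian. It also follows that two mixing Gaussian sequences with singular spectra generate isomorphic dynamical systems if and only if their spectral measures are equivalent.

**Key words.** relay correlation function, clipped Gaussian process, sub-Gaussian standard, singular spectrum, generating partition, joining

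## 1. Introduction

The subject of this paper is the information that a relay retains about a stationary Gaussian process. Let $Z=\{Z_n,\,n\in\mathbb Z\}$ be a standard stationary Gaussian sequence, so that $\mathbf EZ_n=0$, $\operatorname{Var}Z_n=1$, and

$$\rho(n)=\mathbf EZ_0Z_n=\widehat\mu(n)=\int_{\mathbb T}e^{in\lambda}\,\mu(d\lambda).$$

Here $\mu$ is a symmetric probability measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$. We call it *singular* if it is singular to Lebesgue measure.

Giuliano, Ordóñez Cabrera, and Volodin [1], working in continuous time, study the relay correlation function

$$\mathbf E[Z_0\operatorname{sign}Z_n]=\sqrt{2/\pi}\,\rho(n)\tag{1.1}$$

and prove that its estimator, the $r$-correlogram, has a sub-Gaussian error. They point out that, by (1.1), the relay loses no information. That is a statement about the law of $Z$. We ask when it holds for the trajectory.

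**Definition 1.1.** *The sequence $Z$ is* recoverable *from a sequence $\{\eta_n\}$ if each $Z_k$ is a.s. equal to a measurable function of $\{\eta_n,\,n\in\mathbb Z\}$.*

Entropy gives a necessary condition. The entropy of $Z$ is zero if $\mu$ is singular and infinite otherwise (see [2]), while the signs have entropy at most $\ln2$. Entropy alone cannot give sufficiency. For example, if the $g_m$ are independent standard normal variables, the field $Z_{m,n}=g_m$ on $\mathbb Z^2$ has a nonatomic singular spectrum but is not determined by its signs.

Two sufficient conditions are available. The first is linear. By (1.1) and the arcsine law [3], the sequence $\operatorname{sign}Z_n-\sqrt{2/\pi}\,Z_n$ is uncorrelated with $Z$ and has spectral measure $\sum_{k\geqslant1}c_k\mu^{*(2k+1)}$, with all $c_k>0$. Hence a linear filter recovers $Z$ exactly when $\mu$ is singular to all these convolution powers. This fails, for instance, for the singular measure $\sum_{k\geqslant1}2^{-k}\nu^{*k}$, where $\nu$ is a Riesz product whose convolution powers are all singular.

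The second condition comes from the closest earlier work, by Lemańczyk, Parreau, and Thouvenot [4]. They describe the factors of Gaussian systems whose ergodic self-joinings are all Gaussian, and recoverability follows for such systems. This class contains the Gaussian systems with simple spectrum, but not all those of zero entropy. Other work on clipping concerns exact zero-crossing times [5], which are not observed in discrete time, or concentration and entropy rates [6], [7].

We show that singularity is sufficient whenever $\mu$ is not purely atomic (Theorem 2.2). Thus the sign partition generates every ergodic Gaussian sequence of zero entropy. In the mixing case, every function of $Z_0$ that is not even generates (Theorem 2.3).

The tool is sub-Gaussianity. The *sub-Gaussian standard* $\tau(X)$ of a random variable (r.v.) $X$ is the least $a\geqslant0$ such that $\mathbf Ee^{tX}\leqslant e^{a^2t^2/2}$ for all real $t$.

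**Definition 1.2.** *A centered square integrable sequence $W$ is* strictly sub-Gaussian *if there is a constant $C$ such that $\tau(X)\leqslant C(\mathbf EX^2)^{1/2}$ for every finite linear combination $X$ of its terms.*

In [8] the name refers to $C=1$; we allow any $C$. Theorem 2.1 shows that a mixing stationary sequence with this property and singular spectrum is Gaussian. It may be compared with the theorem of Foiaş and Strătilă [9]: an ergodic sequence whose spectral measure is continuous and carried by a symmetrized Kronecker set is Gaussian. Their hypothesis is arithmetic and excludes mixing.

Several devices in the proof are borrowed. Controlling a covariance by a weak noisy observation comes from stochastic localization [10], [11]. The opposition between rigid and mixing variables is due to Furstenberg and Weiss [12]. Lemma 3.2 belongs to the theory of nonsingular translations of Host, Méla, and Parreau [13]; we include a proof. Conditionally independent copies are used as in [4].

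## 2. Main results

We work on a standard probability space $(\Omega,\mathcal F,\mathbf P)$ with an invertible measure preserving map $T$, not necessarily ergodic. A *stationary sequence* has the form $W_n=W_0\circ T^n$. It is *mixing* if $\operatorname{Cov}(f\circ T^n,g)\to0$ for all square integrable functions $f,g$ of $W$. For a Gaussian sequence this is equivalent to $\rho(n)\to0$. A $\sigma$-field $\mathcal E$ is *invariant* if $T^{-1}\mathcal E=\mathcal E$. All $\sigma$-fields are taken modulo null sets.

Given a symmetric probability measure $\mu$, let $H$ be the real Hilbert space of all $h\in L^2(\mu)$ with $h(-\lambda)=\overline{h(\lambda)}$. Put $e_n(\lambda)=e^{in\lambda}$, and let $U$ be the isometry with $Ue_n=e_{n+1}$. The map $e_n\mapsto Z_n$ extends to a linear isometry $h\mapsto Z(h)$.

We first show that the signs determine everything except possibly a mixing component.

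**Proposition 2.1.** *Suppose that $\mu$ is not purely atomic. Let $u\in\mathbb R$, and let $\mathcal G$ be generated by $\operatorname{sign}(Z_n-u)$, $n\in\mathbb Z$. Then $Z=X+W$, where $X$ and $W$ are independent centered stationary Gaussian sequences, $X$ is $\mathcal G$-measurable, and $W$ is mixing or zero.*

*Proof.* The set $K=\{h\in H\colon Z(h)\text{ is }\mathcal G\text{-measurable}\}$ is a closed subspace invariant under $U^{\pm1}$. By Wiener's theorem on such subspaces, $K=\mathbf 1_DH$ for a symmetric Borel set $D$. Put $X_n=Z(\mathbf 1_De_n)$ and $W=Z-X$. We may assume that $\mu(D)<1$.

Let $\Gamma$ be the weak closure of $\{e_n\}$. It is compact and metrizable, and its elements satisfy $|\chi|\leqslant1$ a.e. Suppose that $e_{n_j}\to\chi$ weakly and $b^2=1-\|\chi\|^2>0$. Jointly with any finite set of coordinates of $Z$, the r.v. $Z_{n_j}$ converges in law to $Z(\chi)+bg$, where $g$ is an independent standard normal r.v. Consequently,

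$$\operatorname{sign}(Z_{n_j}-u)\longrightarrow2\Phi\Bigl(\frac{Z(\chi)-u}{b}\Bigr)-1\quad\text{weakly in }L^2,$$

where $\Phi$ is the standard normal distribution function. The limit is $\mathcal G$-measurable, so $\chi\in K$.

If instead $\|\chi\|=1$, then $|\chi|=1$ a.e. and $\chi\notin K$. Therefore

$$\Gamma_1=\{\chi\in\Gamma\colon\|\chi\|=1\}=\Gamma\setminus K$$

is open in $\Gamma$, and hence locally compact. The weak and norm topologies agree on $\Gamma_1$. It is thus a topological group under multiplication, with the dense cyclic subgroup $\{e_n\}$.

A locally compact group with a dense cyclic subgroup is either compact or the discrete group $\mathbb Z$ [14, section 2.3]. In the compact case $\rho$ is almost periodic, so $\mu$ is purely atomic, which is excluded. Hence $\Gamma_1$ consists of the distinct points $e_n$, each isolated in $\Gamma$. Every weak limit of $e_{n_j}$ with $|n_j|\to\infty$ then lies in $K$. It follows that $\mathbf EW_0W_n=\langle e_n,\mathbf 1_{D^c}\rangle\to0$. Proposition 2.1 is proved.

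The mixing component is handled by the following theorem, which is proved in section 4.

**Theorem 2.1.** *Let $W^1,\dots,W^r$ be stationary sequences on $(\Omega,\mathcal F,\mathbf P,T)$. Suppose that each is mixing, is strictly sub-Gaussian, and has a singular spectral measure. Let $\mathcal E_0$ be an invariant $\sigma$-field independent of each $W^i$ separately.*

*Then there is an invariant $\sigma$-field $\mathcal E$, with $\mathcal E_0\subseteq\mathcal E\subseteq\mathcal F$, which is independent of each $W^i$ separately, and conditionally on which the family $\{W^i_n\}$ is centered and jointly Gaussian. In particular, each $W^i$ is Gaussian.*

To apply it we use a standard construction. For an invariant $\sigma$-field $\mathcal G\subseteq\sigma(Z)$, let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal G$. The pair $(Z,Z')$ is stationary, and $f(Z)$ is $\mathcal G$-measurable if and only if $f(Z)=f(Z')$ a.s.

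**Theorem 2.2.** *Let $Z$ be a standard stationary Gaussian sequence whose spectral measure $\mu$ is not purely atomic, and let $u\in\mathbb R$. Then $Z$ is recoverable from $\{\operatorname{sign}(Z_n-u)\}$ if and only if $\mu$ is singular.*

*Proof.* Necessity is the entropy comparison of section 1. Let $\mu$ be singular, and take $\mathcal G,X,W$ from Proposition 2.1. There is nothing to prove if $W=0$. Otherwise write the copy as $Z'=X+W'$, and apply Theorem 2.1 to $W,W'$ with $\mathcal E_0=\sigma(X)$.

Given $\mathcal E$, the pair $(W_0,W_0')$ is centered Gaussian with equal positive variances. Its coordinates lie a.s. on the same side of the constant $u-X_0$. This is impossible unless their correlation is $1$. Thus $Z_0=Z_0'$ a.s., and $Z_0$ is $\mathcal G$-measurable. Theorem 2.2 is proved.

Some restriction on purely atomic spectra is needed, since the signs of a Gaussian sinusoid do not determine its amplitude.

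**Theorem 2.3.** *Let $Z$ be a mixing standard stationary Gaussian sequence with singular spectral measure. Let $\varphi\colon\mathbb R\to\mathbb R$ be a Borel function that is not a.e. constant.*

(a) *If $\varphi$ is not a.e. even, then $Z$ is recoverable from $\{\varphi(Z_n)\}$.*

(b) *If $\varphi$ is even and $\gcd\{n\colon\rho(n)\neq0\}=1$, then $\{\varphi(Z_n)\}$ determines $Z$ up to one common sign.*

*Proof.* Let $\mathcal G$ be generated by the $\varphi(Z_n)$, and apply Theorem 2.1 to $Z,Z'$. Given $\mathcal E$, the pair $(Z_n,Z_n')$ is Gaussian with standard marginals, and $\varphi(Z_n)=\varphi(Z'_n)$. A correlation in $(-1,1)$ would make $\varphi$ a.e. constant. Hence $Z'_n=\varepsilon_nZ_n$, where $\varepsilon_n=\pm1$ is $\mathcal E$-measurable.

The value $-1$ forces $\varphi$ to be a.e. even, which proves (a). For (b), both sequences have conditional covariance $\rho$, so $\varepsilon_n\varepsilon_m\rho(n-m)=\rho(n-m)$. All the $\varepsilon_n$ are therefore equal, and every even function of $Z$ is $\mathcal G$-measurable. Theorem 2.3 is proved.

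For a general spectrum, let $Z^s$ be the component of $Z$ corresponding to the singular part of $\mu$.

**Corollary 2.1.** *If $\mu$ has no atoms, then for every $u$,*

$$\bigcap_{k\geqslant1}\sigma\bigl(\operatorname{sign}(Z_n-u),\ n\leqslant-k\bigr)=\sigma(Z^s).$$

*Proof.* Let $\mathcal G$ be generated by all the signs, and let $\Pi$ be the Pinsker $\sigma$-field of $Z$, that is, the largest invariant $\sigma$-field of zero entropy. We use three standard facts (see [15]): the left-hand side equals $\mathcal G\cap\Pi$; conditional expectation on $\Pi$ preserves $\mathcal G$-measurability; and the Pinsker $\sigma$-field of a direct product is the product of the Pinsker $\sigma$-fields.

Since $Z^s$ has zero entropy and $Z-Z^s$ is a moving average of independent variables, $\Pi=\sigma(Z^s)$. It remains to show that $Z^s_0$ is $\mathcal G$-measurable. If $Z=Z^s$, this is Theorem 2.2. Otherwise $b^2=\operatorname{Var}(Z_0-Z_0^s)>0$, and it follows from

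$$\mathbf E[\operatorname{sign}(Z_0-u)\,|\,\Pi]=2\Phi\bigl((Z_0^s-u)/b\bigr)-1.$$

Corollary 2.1 is proved.

For a continuous-time process with nonatomic singular spectrum, the corollary applies to each sequence $\{Z(t+n)\}$. The process, and with it the $r$-correlogram of [1], is then a function of the remote past of the relay output.

**Corollary 2.2.** *Let $Z$ be as in Theorem 2.3. If a centered stationary Gaussian sequence $W$ is measurable with respect to $Z$, then $W_n=Z(he_n)$ for some $h\in H$. Two mixing Gaussian sequences with singular spectra generate isomorphic dynamical systems if and only if their spectral measures are equivalent.*

*Proof.* The sequence $W$ is mixing and has zero entropy, so its spectrum is singular. Apply Theorem 2.1 to $Z,W$ with $\mathcal F=\sigma(Z)$. Then $\mathcal E$ is trivial, the pair is Gaussian, and $W_0=\mathbf E[W_0\,|\,Z]$ is linear in $Z$. The spectral measure of $W$ is $|h|^2\mu$, so an isomorphism gives absolute continuity in both directions. Conversely, if $\mu'$ is equivalent to $\mu$, then $h=(d\mu'/d\mu)^{1/2}$ gives a generating sequence with spectral measure $\mu'$. Corollary 2.2 is proved.

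*Remark* 2.1. Singularity is necessary in Theorem 2.1. A nonzero moving average of independent symmetric signs is mixing, strictly sub-Gaussian, and not Gaussian, and it can have any nonzero spectral density. Nor can mixing be replaced by ergodicity. Take $Z$ as in Theorem 2.3, an independent uniform phase $\Theta$, and $\alpha/\pi$ irrational. Then $Z_n\cos(n\alpha+\Theta)$ is ergodic, has singular spectrum, and satisfies Definition 1.2 with $C=\sqrt2$, but it is not Gaussian.

## 3. Technicalities

A complex r.v. $f\in L^2$ is *rigid* if $f\circ T^{n_j}\to f$ in $L^2$ for some sequence with $|n_j|\to\infty$. Let $\mathcal R$ be the invariant $\sigma$-field generated by all rigid r.v.'s.

**Lemma 3.1.** *If a mixing sequence $W$ is independent of an invariant $\sigma$-field $\mathcal E$, then it is independent of $\mathcal E\vee\mathcal R$.*

*Proof.* Let $f$ be rigid along $\{n_j\}$, and let $g$ be a bounded function of $\{f\circ T^n\}$. Approximation by bounded continuous functions of finitely many terms shows that $g\circ T^{n_j}\to g$ in $L^2$.

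Let $w$ be a bounded centered function of $W$, and let $b$ be bounded and $\mathcal E$-measurable. By independence and mixing, the autocovariances of $wb$ tend to zero, so $(wb)\circ T^n\to0$ weakly. Hence

$$\mathbf E[wbg]=\mathbf E\bigl[(wb)\circ T^{n_j}\cdot g\circ T^{n_j}\bigr]\longrightarrow0.$$

Thus $W$ is independent of the invariant $\sigma$-field $\mathcal E\vee\sigma(f\circ T^n,\,n\in\mathbb Z)$. We can adjoin finitely many rigid r.v.'s in turn, and a monotone class argument finishes the proof. Lemma 3.1 is proved.

Write $\mu_x$ for the translate of $\mu$ by $x$, and put $J=\{x\in\mathbb T\colon\mu_x\not\perp\mu\}$. This is a symmetric Borel set. For measures, $\|\cdot\|$ is the total variation norm.

**Lemma 3.2.** *Let $\mu$ be a singular probability measure, and let $\sigma\neq0$ be a finite measure carried by $J$. There are a set $E$ with $\sigma(E)>0$ and integers with $|n_j|\to\infty$ such that $e^{in_jx}\to1$ in $L^2(E,\sigma)$.*

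*Proof.* Let $f_k$ be the Fejér means of $\mu$, regarded as densities for normalized Lebesgue measure $dy$. Let $p_k(n)$ be the squared modulus of the $n$th Fourier coefficient of $\sqrt{f_k}$. Then $p_k$ is a probability on $\mathbb Z$. Singularity gives $f_k\to0$ a.e., so

$$\sup_np_k(n)\leqslant\Bigl(\int\sqrt{f_k}\,dy\Bigr)^2\to0.$$

Moreover,

$$\sum_np_k(n)e^{inz}=\int\sqrt{f_k(y)f_k(y-z)}\,dy\geqslant\|\mu\wedge\mu_z\|.\tag{3.1}$$

Restricting and normalizing $\sigma$, we may assume that it is a probability and that $\|\mu\wedge\mu_x\|\geqslant b>0$ on a set carrying it. Fix $m\geqslant1$. The map $x\mapsto(\mu\wedge\mu_{-x},\,\mu\wedge\mu_x)$ is Borel with values in the separable space $L^1(\mu)\times L^1(\mu)$, which we give the sum norm. Partition the carrying set into countably many Borel sets $E_i$ whose images have diameter at most $b/(2m)$.

Choose $x_0\in E_i$ and put $\beta=\mu\wedge\mu_{-x_0}$. The second coordinate of our map is the translate of the first by $x$. Hence $\|\beta_x-\beta_{x_0}\|\leqslant b/(2m)$ for $x\in E_i$. If $z=\sum_{j=1}^m(x_j-y_j)$ with $x_j,y_j\in E_i$, it follows that $\|\beta_z-\beta\|\leqslant b$, and so

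$$\|\mu\wedge\mu_z\|\geqslant\|\beta\wedge\beta_z\|\geqslant b/2.$$

For $|\chi|\leqslant1$ define, omitting the null sets $E_i$,

$$F_m(\chi)=\sum_i\sigma(E_i)\biggl|\frac1{\sigma(E_i)}\int_{E_i}\chi\,d\sigma\biggr|^{2m}\leqslant\int|\chi|^{2m}\,d\sigma.$$

Integrating (3.1) over the $x_j,y_j$ gives $\sum_np_k(n)F_m(e_n)\geqslant b/2$.

The set $\{|\chi|\leqslant1\}$ is weakly compact in $L^2(\sigma)$, and $F_m$ is weakly continuous on it. Let $\nu$ be a limit point of the laws of $e_n$ under $p_k$. Then $\iint|\chi|^{2m}\,d\sigma\,d\nu\geqslant b/2$ for all $m$. Since $\sup_n p_k(n)\to0$, $\nu$-almost every $\chi$ is a weak limit of some $e_{k_j}$ with $|k_j|\to\infty$.

Letting $m\to\infty$, we find such a $\chi$ for which $E=\{|\chi|=1\}$ has positive measure. On $E$ the convergence holds in norm. Take $n_j=k_{j+1}-k_j$ along a sparse subsequence. Lemma 3.2 is proved.

**Proposition 3.1.** *Let $\mu$ be a symmetric singular probability measure. Let $A$ be a uniformly bounded random self-adjoint operator on $H$ with $A\circ T=U^{-1}AU$. Then $V=\langle Ae_0,e_0\rangle$ is $\mathcal R$-measurable.*

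*Proof.* Put $A_{jk}=\langle Ae_j,e_k\rangle$. Let $\psi$ be the spectral projection of $V$ onto the frequencies in $\mathbb T\setminus J$. Let $\sigma$ be its spectral measure, and write $\psi_m=\psi\circ T^m$. For finitely many complex coefficients,

$$\mathbf E\Bigl\|\sum c_{km}\psi_me_k\Bigr\|^2=\iint\Bigl|\sum c_{km}e^{i(ky+mx)}\Bigr|^2\mu(dy)\,\sigma(dx).$$

Pairing with the bounded random vector $Ae_0$ and using the Riesz theorem, we obtain $g\in L^2(\mu\otimes\sigma)$ such that

$$\mathbf E[A_{0k}\psi_m]=\iint e^{i(ky+mx)}g(y,x)\,\mu(dy)\,\sigma(dx).$$

Symmetry and stationarity give $\mathbf E[A_{0k}\psi_m]=\mathbf E[A_{0,-k}\psi_{m-k}]$. So the complex measure $g\cdot(\mu\otimes\sigma)$ is invariant under $(y,x)\mapsto(-y-x,x)$. For $\sigma$-a.e. $x$, the measure $g(\cdot,x)\mu$ is therefore absolutely continuous with respect to both $\mu$ and $\mu_{-x}$, which are mutually singular. Hence $g=0$ and $\mathbf E|\psi|^2=\mathbf E[V\psi]=0$.

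Thus the spectral measure of $V$ is carried by $J$. By exhaustion, it is carried by countably many disjoint sets of the kind given by Lemma 3.2. The corresponding spectral projections of $V$ are rigid, and their sum is $V$. Proposition 3.1 is proved.

The next lemma says that a small amount of information can neither move the mean of a sub-Gaussian vector far nor greatly inflate its covariance.

**Lemma 3.3.** *Let $\pi_0$ be a probability on a Euclidean space with $\int e^{\langle h,z\rangle}\pi_0(dz)\leqslant e^{\|h\|^2/2}$ for all $h$. Then every orthogonal projection $P$ satisfies*

$$\int e^{\|Pz\|^2/4}\,\pi_0(dz)\leqslant2^{\operatorname{tr}P/2}.\tag{3.2}$$

*Suppose that $\pi$ has mean $a$, covariance $C$, and relative entropy $I$ with respect to $\pi_0$. Let $C_>$ be the part of $C$ corresponding to eigenvalues greater than $4$. Then $\|a\|^2\leqslant2I$ and $\operatorname{tr}C_>\leqslant8I$.*

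*Proof.* For (3.2), write $e^{\|Pz\|^2/4}=\mathbf Ee^{\langle PG,z\rangle/\sqrt2}$ with a standard Gaussian vector $G$, and integrate in $z$ first.

Now use the entropy inequality $\int f\,d\pi\leqslant I+\ln\int e^f\,d\pi_0$. The choice $f(z)=\langle a,z\rangle$ gives the bound on $a$. The choice $f(z)=\|Pz\|^2/4$, with $P$ the projection onto the range of $C_>$, gives

$$\tfrac14\operatorname{tr}C_>\leqslant I+\tfrac12\operatorname{tr}P\leqslant I+\tfrac18\operatorname{tr}C_>.$$

Lemma 3.3 is proved.

**Lemma 3.4.** *If $\widehat\mu(n)\to0$, then for each $\gamma>0$ there is $K(\gamma)<\infty$ such that, for every $h\in H$, at most $K(\gamma)$ integers $m$ satisfy $|\langle h,e_m\rangle|>\gamma\|h\|$.*

*Proof.* For $k$ such integers and suitable signs,

$$k^2\gamma^2\leqslant\Bigl\|\sum_m\pm e_m\Bigr\|^2\leqslant\sum_{m,m'}|\widehat\mu(m-m')|.$$

The last sum is $o(k^2)$, uniformly in the choice of the integers. Lemma 3.4 is proved.

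## 4. Proof of the main result

It remains to prove Theorem 2.1. Let $\mathcal A$ be the set of self-adjoint operators on $H$ with $0\leqslant A\leqslant4$. It is compact and metrizable in the weak operator topology.

**Proposition 4.1.** *Let $\mu$ be a symmetric singular probability measure with $\widehat\mu(n)\to0$. Let $\mathcal E$ be an invariant $\sigma$-field, and let $\xi$ be a stationary sequence such that, for all finite real sums,*

$$\mathbf E\Bigl[\exp\sum c_n\xi_n\Bigm|\mathcal E\Bigr]\leqslant\exp\Bigl\{\tfrac12\Bigl\|\sum c_ne_n\Bigr\|^2\Bigr\}.\tag{4.1}$$

*Then $\Omega\times\mathcal A$ carries a probability with first marginal $\mathbf P$, invariant under $(\omega,A)\mapsto(T\omega,U^{-1}AU)$, for which $V=\langle Ae_0,e_0\rangle$ satisfies*

$$\mathbf E\bigl[e^{i\theta\xi_0+\theta^2V/2}\bigm|\mathcal E\bigr]=1,\qquad-\tfrac14\leqslant\theta\leqslant\tfrac14.\tag{4.2}$$

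*Proof.* We divide the spectrum into layers and observe them in turn, starting with the one where $\mu$ is most concentrated. Earlier layers say little about later ones, so $\xi_n$ is close to a sum of martingale differences. We then show that each difference is either small or nearly conditionally Gaussian.

By (4.1) and Fatou's lemma, $e_n\mapsto\xi_n$ extends to a linear contraction $h\mapsto\xi(h)$ from $H$ to $L^2$, with $\mathbf E[e^{\xi(h)}\,|\,\mathcal E]\leqslant e^{\|h\|^2/2}$. Fix an integer $p\geqslant4$ and a large integer $N$, and put

$$M=pN,\qquad Q=p^4,\qquad t=p^{-2}Q^{-p}.$$

We write $\operatorname{Av}$ for the average over $n=1,\dots,N$, and $c$ for absolute constants.

*Step* 1. *Layers.* Divide $\mathbb T$ into $M$ equal arcs centered at the points $2\pi k/M$, and let $m_k$ be their $\mu$-masses. Endpoints do not matter, since $\mu$ has no atoms. Sort the arcs of positive mass into the classes $Q^{-j-1}<m_k\leqslant Q^{-j}$, $j\geqslant0$.

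For some residue modulo $p$, the classes with $j$ in that residue have total mass at most $1/p$. Discard them. The remaining values of $j$ form runs of consecutive integers. The arcs in one run form a *layer*, and we number the nonempty layers $l=1,\dots,L$ in order of increasing $j$.

Let layer $l$ have $d_l$ arcs, total mass $w_l$, and largest arc mass $\lambda_l$. By construction,

$$\lambda_ld_l\leqslant Q^pw_l,\qquad\lambda_ld_j\leqslant Q^{-(l-j)}w_j\quad(j<l).\tag{4.3}$$

Let $H^l\subset H$ consist of the functions that are constant on each arc and vanish outside layer $l$. These spaces are orthogonal, and $\dim H^l=d_l$. Write $h^l$ for the projection of $h$ onto $H^l$. For $1\leqslant n\leqslant N$,

$$\|e_n^l\|^2\leqslant w_l,\qquad\Bigl\|e_n-\sum_le_n^l\Bigr\|^2\leqslant\frac{\pi^2}{p^2}+\frac1p.\tag{4.4}$$

We also have

$$\sum_{n=1}^N\langle h,e_n\rangle^2\leqslant8M\sum_l\lambda_l\|h^l\|^2,\qquad h\in\bigoplus_lH^l.\tag{4.5}$$

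Indeed, let $h$ equal $h_k$ on the $k$th arc. Taylor expansion about the centers gives

$$\langle h,e_n\rangle=\sum_{j\geqslant0}\frac{(-i\pi n/M)^j}{j!}\sum_kb_{kj}e^{-2\pi ink/M},\qquad|b_{kj}|\leqslant|h_k|m_k,$$

where $b_{kj}$ does not depend on $n$. Since $\pi N/M<1$, the triangle inequality and Parseval's identity on $\mathbb Z/M\mathbb Z$ bound the left-hand side of (4.5) by $e^2M\sum_k|h_k|^2m_k^2$. This proves (4.5).

*Step* 2. *Observations.* Define a random vector $\zeta^l\in H^l$ by $\langle\zeta^l,h\rangle=\xi(h)$, $h\in H^l$, and put $x_n^l=\langle\zeta^l,e_n\rangle$. Then $\mathbf E\|\zeta^l\|^2\leqslant d_l$ and

$$\mathbf E(x_n^l)^{2j}\leqslant2^{j+1}j!\,\|e_n^l\|^{2j}.\tag{4.6}$$

On an enlarged space take standard Gaussian vectors $G^l$ and standard Brownian motions $B^l$ in $H^l$, independent of each other and of $\mathcal F$. Put $Y_s^l=s\zeta^l+B_s^l$, and define

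$$\mathcal P_1=\mathcal E,\qquad\mathcal F_l=\mathcal P_l\vee\sigma(Y^l_{t_l}),\qquad\mathcal P_{l+1}=\mathcal F_l\vee\sigma(\zeta^l+G^l/p).$$

The nonrandom times $t_l\in[t,2t]$ are chosen successively as follows.

The conditional law of $\zeta^l$ given $\mathcal P_l$ and $Y^l_s=y$ is proportional to

$$e^{\langle y,z\rangle-s\|z\|^2/2}\,\mathbf P(\zeta^l\in dz\,|\,\mathcal P_l).\tag{4.7}$$

Conditioning on the whole path of $Y^l$ up to time $s$ gives the same law. Denote expectation and covariance under it by $\mathbf E_s$ and $\operatorname{Cov}_s$. For a polynomial $g$ in $\zeta^l$, the filtering equation [16, Chap. 8] reads

$$d\,\mathbf E_sg=\langle\operatorname{Cov}_s(g,\zeta^l),\,d\widetilde B_s\rangle,$$

where $\widetilde B$ is the innovation Brownian motion. By the Itô isometry,

$$\int_0^\infty\mathbf E\|\operatorname{Cov}_s(g,\zeta^l)\|^2\,ds\leqslant\mathbf Eg^2.$$

Apply this to the coordinates of $\zeta^l$ and to the first three powers of $x_n^l$. It gives a time $s=t_l\in[t,2t]$ at which

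$$\frac1{d_l}\mathbf E\|\operatorname{Cov}_s\zeta^l\|_{\mathrm{HS}}^2+\sum_{j=1}^3\operatorname{Av}\mathbf E\bigl\|\operatorname{Cov}_s\bigl((x_n^l)^j,\zeta^l\bigr)\bigr\|^2\leqslant\frac ct.\tag{4.8}$$

Here HS denotes the Hilbert–Schmidt norm.

Let $a^l$ and $C^l$ be the conditional mean and covariance of $\zeta^l$ given $\mathcal F_l$. Let $I_l$ be the mean relative entropy of the law of $\zeta^l$ given $\mathcal F_l$ with respect to its law given $\mathcal E$. The information in a signal observed in standard Gaussian noise is at most half its mean squared norm. Applying this conditionally on $\mathcal E$ to all the observations in $\mathcal F_l$, and then using (4.3), we get

$$I_l\leqslant p^2\sum_{j<l}d_j+td_l,\qquad\sum_l\lambda_lI_l\leqslant\frac{p^2}{Q-1}+tQ^p\leqslant\frac3{p^2}.$$

Put $a=\sum_la^l$, $C=\bigoplus_lC^l$, and $A=\bigoplus_l(C^l-C^l_>)$, extending the operators by zero to $H$. Then $A\in\mathcal A$ and $A\leqslant C$. Lemma 3.3 and (4.5) yield

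$$\operatorname{Av}\mathbf E\langle a,e_n\rangle^2+\operatorname{Av}\mathbf E\langle(C-A)e_n,e_n\rangle\leqslant80p\sum_l\lambda_lI_l\leqslant\frac cp.\tag{4.9}$$

*Step* 3. *Cumulants in a layer of substantial mass.* Fix $\eta>0$. In this step $o(\cdot)$ refers to $N\to\infty$ with $p,\eta$ fixed, uniformly over the layers with $w_l>\eta$. Consider such a layer, and let $\kappa_{j,n}$ be the $j$th conditional cumulant of $x_n^l$ given $\mathcal F_l$. We claim that

$$\operatorname{Av}\mathbf E\kappa_{j,n}^2=o(1)\qquad\text{for every }j\geqslant3.\tag{4.10}$$

Since $\mu$ is singular, some compact Lebesgue null set has $\mu$-measure greater than $1-\eta/2$. It meets only $o(M)$ arcs, so $\eta/2\leqslant\lambda_l\,o(M)$. Thus $\Lambda=8M\lambda_l\to\infty$.

Put $r_{nm}=\langle e_n^l,e_m^l\rangle=\langle e_n^l,e_m\rangle$. By (4.5), $\sum_{m=1}^Nr_{nm}^2\leqslant\Lambda$. For $q=1,2$ and any $\gamma\in(0,1)$, Lemma 3.4 bounds the left-hand side below by $(\gamma\Lambda+K(\gamma))\|h\|^q$. Hence, uniformly in $n$ and $h\in H$,

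$$\sum_{m=1}^Nr_{nm}^2|\langle h,e_m\rangle|^q\leqslant o(\Lambda)\,\|h\|^q.\tag{4.11}$$

By (4.7), with $s=t_l$, conditional moments are smooth functions of $y$, and $\nabla_y\mathbf E_sg=\operatorname{Cov}_s(g,\zeta^l)$. Let $\partial_n$ denote the derivative in the direction $e_n^l$, and put

$$\partial_n^*f=s^{-1}\langle B_s^l,e_n\rangle f-\partial_nf.$$

Then $\partial_n\kappa_{j,n}=\kappa_{j+1,n}$. Gaussian integration by parts in $B_s^l$, given $\zeta^l$ and $\mathcal P_l$, shows that $\mathbf E[f\,\partial_ng]=\mathbf E[g\,\partial_n^*f]$. By (4.6) and Jensen's inequality, each fixed polynomial in the conditional joint moments of the $x_n^l$ has uniformly bounded moments of every order. This justifies the integrations by parts below.

Write $k_n=\kappa_{3,n}$ and $\psi_n=\partial_n^*k_n$. Since $\kappa_{2,n}=\langle C^le_n^l,e_n^l\rangle$,

$$\operatorname{Av}\mathbf Ek_n^2=\operatorname{Av}\mathbf E[\kappa_{2,n}\psi_n]=\mathbf E\bigl\langle C^l,\ \operatorname{Av}\psi_n\,e_n^l\otimes e_n^l\bigr\rangle_{\mathrm{HS}}.$$

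The Cauchy–Schwarz inequality and (4.8) give

$$\bigl(\operatorname{Av}\mathbf Ek_n^2\bigr)^2\leqslant\frac{cd_l}{tN}\operatorname{Av}\sum_{m=1}^Nr_{nm}^2\,\mathbf E[\psi_n\psi_m].\tag{4.12}$$

From $\partial_n\partial_m^*-\partial_m^*\partial_n=r_{nm}/s$ we obtain

$$\mathbf E[\psi_n\psi_m]=s^{-1}r_{nm}\mathbf E[k_nk_m]+\mathbf E[\partial_mk_n\,\partial_nk_m].$$

The first term contributes $o(\Lambda)$ to the averaged sum in (4.12), by (4.11) with $h=e_n^l$. By symmetry in $n$ and $m$, the second contributes at most

$$\operatorname{Av}\sum_{m=1}^Nr_{nm}^2\,\mathbf E\langle\nabla k_n,e_m\rangle^2.\tag{4.13}$$

Now $k_n$ is a polynomial in the first three conditional moments of $x_n^l$, so (4.8) gives $\operatorname{Av}\mathbf E\|\nabla k_n\|\leqslant c/\sqrt t$. Also, $\langle\nabla k_n,e_m\rangle$ is the conditional joint cumulant of $x_n^l,x_n^l,x_n^l,x_m^l$, so its fourth moment is at most $c$.

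Use (4.11) on the event $\|\nabla k_n\|\leqslant R$, and the Cauchy–Schwarz and Markov inequalities on its complement. This bounds (4.13) by

$$R^2o(\Lambda)+c\Lambda(R\sqrt t)^{-1/2}.$$

As $R$ is arbitrary, (4.13) is $o(\Lambda)$. By (4.3), $d_l\Lambda/N\leqslant8pQ^p$. Therefore (4.12) proves (4.10) for $j=3$.

The remaining cases follow by induction from $\mathbf E\kappa_{j+1,n}^2=\mathbf E[\kappa_{j,n}\,\partial_n^*\kappa_{j+1,n}]$, because the $L^2$ norm of the last factor is bounded in terms of $j$ and $t$.

*Step* 4. *An approximate exponential martingale.* Let $|\theta|\leqslant1/4$. Put $v_n^l=\langle C^le_n^l,e_n^l\rangle$ and

$$\delta_n^l=\Bigl|\mathbf E\bigl[e^{i\theta\langle\zeta^l-a^l,e_n\rangle}\bigm|\mathcal F_l\bigr]-e^{-\theta^2v_n^l/2}\Bigr|.$$

We are comparing characteristic functions of two centered laws with the same variance. Taylor's formula and (4.6) give $\|\delta_n^l\|_{L^2}\leqslant cw_l^{3/2}$. The sum of these bounds over the layers with $w_l\leqslant\eta$ is at most $c\sqrt\eta$.

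There are at most $1/\eta$ other layers. For them, expand both characteristic functions through order $2j-1$. By (4.6), the mean absolute remainders are at most $c\,16^{-j}$. Each difference of moments is a polynomial in the cumulants, and every monomial in it contains a cumulant of order at least three. Hence (4.10) gives $\operatorname{Av}\mathbf E\delta_n^l\to0$. Since $\delta_n^l\leqslant2$ and $\eta$ is arbitrary,

$$\sum_l\operatorname{Av}\|\delta_n^l\|_{L^2}\longrightarrow0\qquad(N\to\infty),\tag{4.14}$$

uniformly in $\theta$.

For fixed $n$, put

$$\Delta_l=\langle\zeta^l-a^l+G^l/p,\,e_n\rangle,\qquad s_l=v_n^l+p^{-2}\|e_n^l\|^2,\qquad S=\sum_ls_l,$$

$$D_l=\exp\sum_{j\leqslant l}\Bigl(i\theta\Delta_j+\frac{\theta^2s_j}2\Bigr),\qquad D_0=1.$$

Both $D_{l-1}$ and $s_l$ are $\mathcal F_l$-measurable, and $G^l$ is independent of $\mathcal F_l\vee\sigma(\zeta^l)$. Thus

$$|\mathbf E[D_l-D_{l-1}\,|\,\mathcal F_l]|\leqslant e^{S/32}\delta_n^l.$$

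By (3.2) and conditional Jensen, $\mathbf E\exp\{v_n^l/(4\|e_n^l\|^2)\}\leqslant\sqrt2$ whenever $e_n^l\neq0$. Since $\sum_l\|e_n^l\|^2\leqslant1$, convexity gives $\mathbf Ee^{S/4}\leqslant c$. Summing over $l$ and using (4.14), we obtain

$$\operatorname{Av}\mathbf E\bigl|\mathbf E[D_L\,|\,\mathcal E]-1\bigr|\longrightarrow0.$$

Let $V_n=\langle Ae_n,e_n\rangle$, so that $0\leqslant V_n\leqslant S$. By (4.4) and (4.9),

$$\operatorname{Av}\mathbf E\Bigl(\xi_n-\sum_l\Delta_l\Bigr)^2+\operatorname{Av}\mathbf E(S-V_n)\leqslant\frac cp.$$

Furthermore,

$$\bigl|D_L-e^{i\theta\xi_n+\theta^2V_n/2}\bigr|\leqslant ce^{S/32}\min\Bigl\{1,\ \Bigl|\xi_n-\sum_l\Delta_l\Bigr|+S-V_n\Bigr\}.$$

The Cauchy–Schwarz inequality now gives

$$\limsup_{N\to\infty}\ \sup_{|\theta|\leqslant1/4}\operatorname{Av}\mathbf E\Bigl|\mathbf E\bigl[e^{i\theta\xi_n+\theta^2V_n/2}\bigm|\mathcal E\bigr]-1\Bigr|\leqslant\frac c{\sqrt p}.\tag{4.15}$$

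*Step* 5. *Passage to the limit.* Let $p\to\infty$, with $N=N(p)\to\infty$ so fast that the supremum in (4.15) tends to zero. Choose $n$ uniformly from $1,\dots,N$, independently of everything else, and consider the law of $(T^n\omega,U^{-n}AU^n)$ on $\Omega\times\mathcal A$. Its first marginal is $\mathbf P$.

By weak-* compactness in the dual of $L^1(\Omega;C(\mathcal A))$, a subsequence of these laws converges on all bounded functions that are measurable in $\omega$ and continuous in $A$. The limit is a probability with first marginal $\mathbf P$. It is invariant, because replacing $n$ by $n+1$ changes the law by at most $2/N$ in total variation.

Finally, test against $g(\omega)\bigl(e^{i\theta\xi_0(\omega)+\theta^2\langle Ae_0,e_0\rangle/2}-1\bigr)$, with $g$ bounded and $\mathcal E$-measurable. Since $g\circ T^n$ is also $\mathcal E$-measurable, (4.15) gives (4.2). Proposition 4.1 is proved.

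*Proof of Theorem* 2.1. Consider the invariant sub-$\sigma$-fields of $\mathcal F$ that contain $\mathcal E_0$ and are independent of each $W^i$. The join of a chain of such $\sigma$-fields has the same properties. By Zorn's lemma there is a maximal one, $\mathcal E$.

We may assume that some $W^i$ is nonzero. Let $\mu$ be the normalized sum of the spectral measures. It is singular, and $\widehat\mu(n)\to0$ by mixing. Let $\xi_n=\sum_{i,j}b_{ij}W^i_{n+j}$ be a finite linear combination. Each $W^i$ keeps its law under conditioning on $\mathcal E$. So the conditional Hölder inequality and Definition 1.2 show that $\xi$ satisfies (4.1) after multiplication by a positive constant. Apply Proposition 4.1.

Extend the system further by taking copies $A^{(1)},A^{(2)},\dots$ of $A$ that are conditionally independent given $\omega$. The resulting measure on $\Omega\times\mathcal A^{\mathbb N}$ is invariant. Let $\mathcal R$ be generated by the rigid r.v.'s of this extension. By Proposition 3.1, every $V^{(k)}=\langle A^{(k)}e_0,e_0\rangle$ is $\mathcal R$-measurable. By the conditional law of large numbers, so is

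$$f_\theta=\mathbf E\bigl[e^{\theta^2V/2}\bigm|\mathcal F\bigr]=\lim_{m\to\infty}\frac1m\sum_{k=1}^me^{\theta^2V^{(k)}/2}.$$

Lemma 3.1 shows that each $W^i$ is independent of $\mathcal E\vee\sigma(f_\theta\circ T^n,\,n\in\mathbb Z)$. This is an invariant sub-$\sigma$-field of $\mathcal F$, so maximality implies that $f_\theta$ is $\mathcal E$-measurable. Identity (4.2) therefore factorizes:

$$\mathbf E\bigl[e^{i\theta\xi_0}\bigm|\mathcal E\bigr]\ \mathbf E\bigl[e^{\theta^2V/2}\bigm|\mathcal E\bigr]=1.$$

Almost surely this holds for all rational $\theta\in[-1/4,1/4]$. By (4.1), the first factor extends to an entire function bounded by $e^{|\theta|^2/2}$. The second is entire because $0\leqslant V\leqslant4$. The identity thus holds in the whole complex plane, and the first factor has no zeros. By Hadamard's factorization theorem, it is the exponential of a polynomial of degree at most two.

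Hence $\xi_0$ is conditionally Gaussian, and it is conditionally centered by (4.1). Applying this to the countably many combinations with rational coefficients $b_{ij}$, we conclude that the family $\{W^i_n\}$ is conditionally jointly Gaussian. Each $W^i$ is independent of $\mathcal E$, so it is itself Gaussian. Theorem 2.1 is proved.
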